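# A Short Proof that a 1-D Nonlinear Diffusion Detects Edges Optimally

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pollak showed that the level crossings of a one-dimensional stabilized inverse diffusion equation (SIDE) with the signum force give a binary labeling of the data which maximizes a linear statistic among all labelings with no more edges. We prove this from one elementary lemma and one summation by parts. The statistic splits into two terms, and the level crossings maximize both. The proof covers all finite signals and all stopping times, including those at which samples lie exactly on the threshold. The same identity handles a linear penalty on edges, and the edge count that is skipped when exactly one interior region disappears.

## ■ 1 Introduction.

Nonlinear diffusions are usually designed to smooth a signal while keeping its edges, and only a few are known to solve a detection problem exactly. One of these is the 1-D SIDE with the signum force, studied by Pollak, Willsky and Krim [1] and in Chapter 4 of Pollak's thesis [2]. The central result there, Proposition 4.2 of [2], is as follows. Stop the evolution at any time, and suppose that the solution crosses the level $\alpha$ exactly $\nu$ times. Then these crossings give the best binary labeling of the *original* data among those with at most $\nu$ edges, where a labeling is scored by summing the data, minus $\alpha$, over the samples labeled one. This raises a question:

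> Which feature of the evolution makes its level crossings optimal, and how little is needed to prove it? (\*)

The proof in [2] is deferred to an appendix. Later work offers a second route. In [3, 4], the evolution is identified with total variation (TV) regularization; see also [5]. In [6, 7], the level sets of a TV-regularized signal are shown to solve binary problems with a penalty on edges. A Lagrange multiplier argument [8] then turns the penalty into a constraint. This is the simplest earlier route that we know of. Related problems of choosing segments with maximal total score have also been solved combinatorially, without any diffusion [9].

Our answer to (\*) is that only the partial sums of the signal matter. Each moves with speed at most one, and a partial sum ending at a surviving jump has moved at full speed all along. These facts are known in substance, as the tube and contact conditions of the taut string [10, 11, 12]. The way we use them is a discrete calibration argument, in the spirit of [6]. Our contribution is to read them directly off the equation and apply them directly to the binary problem, so that no regularization problem is needed.

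Section 2 fixes the notation, and Section 3 contains the entire proof. In Section 4, we apply the same identity to penalized edges and to skipped edge counts. Section 5 compares the argument with the earlier ones. None of our proofs relies on a cited result.

## ■ 2 Background and Notation.

For a signal $\mathbf u=(u_1,\dots,u_N)^T\in\mathbb R^N$, put
$$s_k=\operatorname{sgn}(u_{k+1}-u_k)\quad(1\le k\le N-1),\qquad s_0=s_N=0 .$$
A *block* is a maximal run $\{a,\dots,b\}$ of consecutive indices on which $\mathbf u$ is constant. The SIDE starts from $\mathbf u(0)=\mathbf u^0$ and moves each block according to
$$\dot u_i=\frac{s_b-s_{a-1}}{b-a+1},\qquad a\le i\le b. \tag{1}$$
When adjacent blocks reach the same value, they merge permanently. These are Equations (4.1)–(4.3) of [2]. There are at most $N-1$ merging times, and the velocities are constant between them. The solution is therefore continuous and piecewise linear.

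**Definition 1.** A **hypothesis** is a vector $\mathbf h\in\{0,1\}^N$. We write $\Delta h_k=h_{k+1}-h_k$, call $k$ an **edge** if $\Delta h_k\ne0$, and let $e(\mathbf h)$ be the number of edges. The **statistic** at the level $\alpha$ is
$$\phi(\mathbf u,\mathbf h)=\sum_{i=1}^N h_i\,(u_i-\alpha).\qquad ■$$

As in [2], $\alpha$ may be any function of the mean of the signal. Lemma 1 below, which does not involve $\alpha$, shows that the mean is conserved. Along a given solution, $\alpha$ is thus a fixed number.

**Definition 2.** A signal $\mathbf u$ has an **$\alpha$-crossing** at $k$ if $u_k\neq\alpha$ and the next sample different from $\alpha$ exists and lies on the other side of $\alpha$. The hypothesis $\hat{\mathbf h}$ **generated** by the $\alpha$-crossings has its edges exactly at these locations, with $\Delta\hat h_k=\operatorname{sgn}(\alpha-u_k)$. If there are no crossings, $\hat{\mathbf h}$ is all ones when $\mathbf u\ge\alpha$ and all zeros when $\mathbf u\le\alpha$. (For $\mathbf u\equiv\alpha$, either choice is allowed.) ■

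The generated hypothesis switches exactly when the signal changes sides, so
$$\hat h_i=1\ \text{ if } u_i>\alpha,\qquad \hat h_i=0\ \text{ if } u_i<\alpha. \tag{2}$$
At a crossing $k$, either $u_k<\alpha\le u_{k+1}$ or $u_k>\alpha\ge u_{k+1}$, so
$$\Delta\hat h_k=s_k\quad\text{at every edge }k\text{ of }\hat{\mathbf h}. \tag{3}$$
These are the only properties of $\hat{\mathbf h}$ that we will use.

## ■ 3 Optimality of the Level Crossings.

**Proposition 1** (Proposition 4.2 of [2]). *Let $\mathbf u(\cdot)$ solve the SIDE (1) with any initial condition $\mathbf u^0\in\mathbb R^N$, and fix $t\ge0$. Let $\nu$ be the number of $\alpha$-crossings of $\mathbf u(t)$, and let $\hat{\mathbf h}$ be the hypothesis they generate. Then $\hat{\mathbf h}$ solves both of the following problems:*

- *(A) maximize $\phi(\mathbf u(t),\mathbf h)$ over all hypotheses;*
- *(B) maximize $\phi(\mathbf u^0,\mathbf h)$ over the hypotheses with at most $\nu$ edges.*

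*Moreover, every solution of (B) solves (A). In particular, if no sample of $\mathbf u(t)$ equals $\alpha$, then $\hat{\mathbf h}$ is the unique solution of each.* ■

In the notation of [2], this is the equality $\mathbf h^*_{\le\nu}(\mathbf u^0)=\mathbf h^*(\mathbf u(t))$. To prove it, we follow the change in the partial sums of the signal:
$$w_k(t)=\sum_{i=1}^k\bigl(u_i(t)-u_i^0\bigr),\qquad k=0,\dots,N .$$

**Lemma 1.** *For all $t\ge0$, we have $w_0(t)=w_N(t)=0$ and $|w_k(t)|\le t$. If $u_{k+1}(t)\ne u_k(t)$, then $w_k(t)=t\,s_k(t)$.*

**Proof.** Consider a time at which no merging occurs, and let $k\ge1$ belong to the block $\{a,\dots,b\}$. Sum (1) over $i\le k$. The blocks to the left of $a$ telescope to $s_{a-1}$, and so
$$\dot w_k=s_{a-1}+\frac{k-a+1}{b-a+1}\,(s_b-s_{a-1}).$$
This number lies between $s_{a-1}$ and $s_b$, and it equals $s_k$ when $k=b$. Since $w_k(0)=0$, we get $|w_k(t)|\le t$. Since $N$ always ends a block, we get $w_N(t)=0$.

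If $u_{k+1}(t)\ne u_k(t)$, these two samples have never been equal, because merging is permanent. Hence $k$ has ended a block throughout $[0,t]$, and by continuity $s_k$ has not changed. Thus $w_k(t)=t\,s_k(t)$. ■

**Proof of Proposition 1.** We have $u_i^0=u_i(t)-w_i(t)+w_{i-1}(t)$ and $w_0=w_N=0$. Summation by parts gives, for every hypothesis $\mathbf h$,
$$\boxed{\ \phi(\mathbf u^0,\mathbf h)=\phi(\mathbf u(t),\mathbf h)+\sum_{k=1}^{N-1}\Delta h_k\,w_k(t).\ } \tag{4}$$
By (2), $\hat{\mathbf h}$ maximizes the first term on the right over all hypotheses, so it solves (A).

By Lemma 1, each edge of $\mathbf h$ contributes at most $t$ to the second term. That term is therefore at most $\nu t$ when $e(\mathbf h)\le\nu$. By (3) and Lemma 1, each of the $\nu$ edges of $\hat{\mathbf h}$ contributes exactly $t$.

So, among the hypotheses with at most $\nu$ edges, $\hat{\mathbf h}$ maximizes both terms, and it solves (B). Any other solution of (B) must then also maximize both terms, and hence solves (A). Finally, if no sample of $\mathbf u(t)$ equals $\alpha$, the only solution of (A) is the one given by (2). ■

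**Example 1.** *The two terms of (4).*

Take the signal $\mathbf u^0=(1,2,2,3,3,4,-1,2,5)^T$ of [2], with $\alpha=3$ and $t=1$. Then
$$\mathbf u(1)=\left(2,2,2,\tfrac83,\tfrac83,\tfrac83,1,2,4\right)^T,\qquad (w_1,\dots,w_9)=\left(1,1,1,\tfrac23,\tfrac13,-1,1,1,0\right).$$
One crossing remains, at the location 8. For a hypothesis with at most one edge, each term of (4) is at most 1. The generated hypothesis $(0,\dots,0,1)^T$ attains both bounds, with $\phi(\mathbf u^0,\hat{\mathbf h})=2$. ■

**Example 2.** *Samples on the threshold.*

Take $\mathbf u^0=(-3,1,-1,3)^T$ and $\alpha=0$. Then $\mathbf u(1)=(-2,0,0,2)^T$ and $\nu=1$. The generated hypothesis $(0,1,1,1)^T$ scores 3 on $\mathbf u^0$. The hypothesis $(0,0,1,1)^T$ also has one edge and also solves (A), but it scores only 2. Thus, when (A) has several solutions, one cannot choose among them arbitrarily. Definition 2 always makes a correct choice. ■

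## ■ 4 Two Further Uses of the Identity.

Write $x_+=\max(x,0)$, and define the *loss* of a hypothesis at time $t$ by
$$\ell_t(\mathbf h)=\sum_{i=1}^N\Bigl[(u_i(t)-\alpha)_+-h_i\,(u_i(t)-\alpha)\Bigr]+\sum_{k=1}^{N-1}\Bigl[t\,|\Delta h_k|-\Delta h_k\,w_k(t)\Bigr].$$
Each bracket is non-negative and depends on only one entry of $\mathbf h$ or on two adjacent entries. The proof of Proposition 1 shows that all the brackets vanish for the hypothesis generated by the $\alpha$-crossings of $\mathbf u(t)$. With $C(t)=\sum_i(u_i(t)-\alpha)_+$, the identity (4) reads
$$\phi(\mathbf u^0,\mathbf h)=C(t)+t\,e(\mathbf h)-\ell_t(\mathbf h). \tag{5}$$

### ■ 4.1 A Penalty on the Number of Edges.

**Proposition 2.** *For any $\lambda\ge0$, the hypothesis generated by the $\alpha$-crossings of $\mathbf u(\lambda)$ minimizes $-\phi(\mathbf u^0,\mathbf h)+\lambda\,e(\mathbf h)$ over all hypotheses.*

**Proof.** By (5), this cost equals $\ell_\lambda(\mathbf h)-C(\lambda)$. The loss is non-negative, and it is zero for the generated hypothesis. ■

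For $\alpha=0$, the cost is the binary Mumford-Shah functional (4.18) of [2]. Proposition 4.6 of [2] minimizes it with a stopping rule phrased in terms of region energies. Here the rule is to stop at time $\lambda$.

### ■ 4.2 Skipped Numbers of Edges.

When one interior region between crossings disappears, the number of crossings drops from $\nu+1$ to $\nu-1$, and Proposition 1 does not cover $\nu$. Proposition 4.4 of [2] fills this gap, and it too follows from (5). To *flip* an entry means to replace $h_i$ by $1-h_i$.

**Proposition 3** (Proposition 4.4 of [2]). *Suppose that the $\alpha$-crossings of the solution generate $\mathbf h'$ at all times just before $t>0$, and $\mathbf h''$ at all times just after $t$. Let $g_1<\dots<g_{\nu+1}$ be the edges of $\mathbf h'$. Suppose that $\mathbf h''$ is $\mathbf h'$ with the entries $g_k+1,\dots,g_{k+1}$ flipped, for one $k\in\{1,\dots,\nu\}$. Then the maximum of $\phi(\mathbf u^0,\cdot)$ over the hypotheses with at most $\nu$ edges is attained by one of the following:*

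- *(i) $\mathbf h''$;*
- *(ii) $\mathbf h'$ with the entries $1,\dots,g_1$ flipped;*
- *(iii) $\mathbf h'$ with the entries $g_{\nu+1}+1,\dots,N$ flipped;*
- *(iv) $\mathbf h''$ with the entries $1,\dots,p$ flipped, where $1\le p<g_1$, or with the entries $p+1,\dots,N$ flipped, where $g_{\nu+1}<p<N$.*

**Proof.** The loss of a fixed hypothesis is continuous in time, so $\ell_t(\mathbf h')=\ell_t(\mathbf h'')=0$. By (5), $\mathbf h''$ is then at least as good as any hypothesis with at most $\nu-1$ edges.

Now let $e(\mathbf h)=\nu$. The candidates (ii)–(iv) have exactly $\nu$ edges, so by (5) it suffices to find one whose loss is at most $\ell_t(\mathbf h)$.

The edge counts of $\mathbf h$ and $\mathbf h'$ have opposite parity. Hence these hypotheses differ at exactly one of the indices $1$ and $N$. Suppose it is $1$. The other case is the mirror image, and leads to (iii) or to the second form of (iv). Let $p<N$ be the largest index such that $h_i\ne h_i'$ for all $i\le p$.

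- If $p\ge g_1$, take (ii). It agrees with $\mathbf h$ on $1,\dots,g_1$, agrees with $\mathbf h'$ on $g_1+1,\dots,N$, and has no edge at $g_1$.
- If $p<g_1$, take the first form of (iv) with this $p$. Since $\mathbf h''=\mathbf h'$ on $1,\dots,g_1$, it agrees with $\mathbf h$ on $1,\dots,p+1$, and with $\mathbf h''$ on $p+1,\dots,N$.

In both cases, each bracket in the loss of the candidate is either zero or equal to the corresponding bracket of $\ell_t(\mathbf h)$. Its loss is therefore at most $\ell_t(\mathbf h)$. ■

Running sums of $u_i^0-\alpha$ give the scores of all the candidates in $O(N)$ operations.

## ■ 5 Comparison with Other Proofs.

The route through TV regularization has three steps.

1. Show that $\mathbf u(t)$ minimizes $\frac12\|\mathbf v-\mathbf u^0\|^2+t\sum_k|v_{k+1}-v_k|$ over $\mathbf v\in\mathbb R^N$ [3, 4].
2. Show that the sets $\{v>\alpha\}$ and $\{v\ge\alpha\}$ of this minimizer solve the penalized binary problem [6, 7]. The standard proofs use the coarea formula, together with a comparison or limiting argument to reach every level.
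3. Pass from the penalty to the constraint [8].

When samples lie on the threshold, one more argument is needed, because the generated hypothesis may be neither of the sets in Step 2. This happens for $(-1,0,1,0,-1)^T$ with $\alpha=0$.

The quickest way we know to carry out Step 1 is to verify the optimality conditions of the convex problem, and these conditions are exactly Lemma 1. Our proof needs only this part of Step 1. The convex problem, the level set theorem, the multiplier and the separate treatment of ties are all replaced by the identity (4).

Appendix B of [2] was not available to us, so we make no line-by-line comparison with it. We use neither Proposition 4.1 nor Lemmas 4.1–4.3 of that chapter. In particular, we never determine how the crossings move or in which order they disappear. That order does matter for the fast region merging implementation in [2], which we do not analyze here.

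## References

[1] I. Pollak, A. S. Willsky, and H. Krim. A nonlinear diffusion equation as a fast and optimal solver of edge detection problems. In *Proc. ICASSP*, 1999.

[2] I. Pollak. *Nonlinear Scale Space Analysis in Image Processing*. PhD thesis, MIT, 1999. Chapter 4, "Probabilistic Analysis."

[3] T. Brox, M. Welk, G. Steidl, and J. Weickert. Equivalence results for TV diffusion and TV regularisation. In *Scale-Space 2003*, LNCS 2695, 86–100, 2003.

[4] G. Steidl, J. Weickert, T. Brox, P. Mrázek, and M. Welk. On the equivalence of soft wavelet shrinkage, total variation diffusion, total variation regularization, and SIDEs. *SIAM J. Numer. Anal.*, 42(2):686–713, 2004.

[5] I. Pollak, A. S. Willsky, and Y. Huang. Nonlinear evolution equations as fast and exact solvers of estimation problems. *IEEE Trans. Signal Processing*, 53(2), 2005.

[6] F. Alter, V. Caselles, and A. Chambolle. A characterization of convex calibrable sets in $\mathbb R^N$. *Math. Ann.*, 332(2):329–366, 2005.

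[7] A. Chambolle. Total variation minimization and a class of binary MRF models. In *EMMCVPR 2005*, LNCS 3757, 2005.

[8] H. Everett III. Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. *Operations Research*, 11(3):399–417, 1963.

[9] M. Csűrös. Maximum-scoring segment sets. *IEEE/ACM Trans. Comput. Biol. Bioinform.*, 1(4):139–150, 2004.

[10] E. Mammen and S. van de Geer. Locally adaptive regression splines. *Ann. Statist.*, 25(1):387–413, 1997.

[11] P. L. Davies and A. Kovac. Local extremes, runs, strings and multiresolution. *Ann. Statist.*, 29(1):1–65, 2001.

[12] N. C. Overgaard. On the taut string interpretation of the one-dimensional Rudin-Osher-Fatemi model: a new proof, a fundamental estimate and some applications. arXiv:1710.10985, 2017.
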